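# Exact Worst-Case Loss and Minimax-Optimal Planning for Simulation-Guided Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A value function trained in simulation allows a robot to plan over a short horizon with a model learned from real data. Both the value function and the model are inaccurate. For Simulation-Guided Fine-Tuning (SGFT), Yin et al. (2025) bound the resulting loss by $O(\frac{\gamma}{1-\gamma}\alpha H+\gamma^H\epsilon)$ for small horizons $H$, where $\alpha$ is the model error and $\epsilon$ is the error of an improvable value function. This paper replaces that bound by the exact worst-case loss at every horizon. The factor $\alpha H$ can be replaced by $\alpha+\alpha^2\min\{H,\frac1{1-\gamma}\}$, and the second-order term is really incurred. We then show that this term disappears when the planner discards the most favorable $\alpha/2$ fraction of predicted outcomes in each backup. The worst-case loss of this planner never increases with $H$. It is minimax optimal, including constants, among all controllers of the same depth, even randomized controllers that learn online.

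## 1 Introduction

Planning with a learned model requires a decision about how far ahead to look. A short search relies heavily on its terminal value function, while a long search relies heavily on the model. In sim-to-real transfer neither is fully reliable, because the value function comes from a simulator and the model comes from little data.

SGFT (Yin et al., 2025) optimizes $H$-step returns that end in the simulator's value function $V_{sim}$. Its guarantee assumes that $V_{sim}$ is *improvable*, meaning that a Bellman backup under the real dynamics never lowers it. Like earlier guarantees, it charges for model error in proportion to $H$, and so it favors short horizons. It is only an upper bound, which leaves open a basic question: *how much does a longer search really cost, and must every planner pay that cost?*

We answer both parts exactly. Our contributions are the following.

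1. We give the worst-case loss of SGFT in closed form for all parameter values (Theorem 1), and we identify the horizon that minimizes it (Corollary 1).
2. We remove the factor $H$ from the bound of Yin et al. For state-dependent rewards with a prescribed range, we also determine the worst-case loss up to a factor of 8 (Theorem 2).
3. We determine the exact minimax loss over all controllers of depth $H$, and we show that a robust backup attains it (Theorem 3).

## 2 Related Work

**Lookahead with Approximate Values.** Singh and Yee (1994) bound the loss of a greedy policy. Stronger bounds for terminal values that improve under a backup are classical (Bertsekas, 2019, Section 5.1), and Cheng et al. (2021) develop this condition under the name improvability. Bhardwaj et al. (2021) and Sikchi et al. (2021) allow both value error and model error, without improvability. The closest result is Theorem 1 of Yin et al. (2025), which combines these ingredients. We keep its hypotheses and adapt its use of monotone value iterates.

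**Planning under Model Error.** Mastin and Jaillet (2012) bound the loss from planning with inaccurate transitions and bounded rewards. Lobel and Parr (2024) prove a tight simulation lemma by tracking the overlap of two distributions, a device that we borrow. Bozkurt et al. (2024) bound the loss of a model-optimal policy through the true optimal value, and we compare with their bound in Section 5. These results do not treat repeated replanning with an improvable terminal value. Moldenhauer et al. (2026) obtain horizon-uniform guarantees for deterministic systems with quadratic costs, using a controllability assumption that we do not make.

**Robust Dynamic Programming.** Worst-case backups were developed by Iyengar (2005) and Nilim and El Ghaoui (2005). Their closed form for total variation balls is known (Tzortzis et al., 2015), as is its expression through conditional value-at-risk (Dixit et al., 2022). Petrik et al. (2016) give loss bounds for robust policy improvement. The backup in Section 4 is therefore not new. Our contribution is its exact loss against the real optimal policy, with a matching lower bound for all controllers.

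## 3 Preliminaries

The real system is a Markov decision process with states $\mathcal S$, actions $\mathcal A$, transitions $p=p_{real}$, bounded reward $r(s,a)$ and discount $\gamma\in(0,1)$. Yin et al. use rewards of the form $r(s)$, which we call *state-dependent*. Let $V^\pi$ be the real value of a policy $\pi$ and let $V^*$ be the optimal value. The *loss* of $\pi$ is $\sup_s(V^*(s)-V^\pi(s))$.

The agent has a bounded function $V=V_{sim}$ and a model $\hat p$. We write $qf=\int f\,dq$ and $\operatorname{sp}f=\sup f-\inf f$. The real Bellman operator is
$$Tf(s)=\max_a\{r(s,a)+\gamma p_{s,a}f\}.$$
Its analogue under the model is $\hat T$, and its analogue for a fixed policy is $T^\pi$. The spaces may be continuous. We assume that all functions are measurable and that maxima over actions have measurable maximizers, which is automatic for finite $\mathcal A$.

## 4 Simulation-Guided Planning

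### 4.1 The SGFT Policy

SGFT uses the shaped reward $r+\gamma V(s')-V(s)$ of Ng et al. (1999). Its discounted sum over $H$ steps telescopes, so maximizing it amounts to planning with terminal value $V$. At every state, the policy takes the first action of an optimal plan:
$$W_k=\hat T^kV,\qquad \hat\pi_H(s)\in\arg\max_a\{r(s,a)+\gamma\hat p_{s,a}W_{H-1}\}.\tag{1}$$

### 4.2 Trimming Model Predictions

Suppose that the $L_1$ error of the model is at most $\alpha\le1$, and put $\delta=\alpha/2$. Define
$$\mathcal E_qf=\inf\{\mu f:\ 0\le\mu\le q,\ \mu(\mathcal S)=1-\delta\}.$$
This integrates $f$ after deleting probability $\delta$ from the outcomes where $f$ is largest. The *trimmed backup* is
$$\tilde Tf(s)=\max_a\{r(s,a)+\gamma\mathcal E_{\hat p_{s,a}}f\}.$$

> **Algorithm 1: Trimmed SGFT, $\tilde\pi_H$**
>
> **Require:** value function $V$, model $\hat p$, horizon $H$, error bound $\alpha$.
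> 1. Observe the current state $s$.
> 2. Compute $Z=\tilde T^{H-1}V$ at the model's successors of $s$.
> 3. Execute an action maximizing $r(s,a)+\gamma\mathcal E_{\hat p_{s,a}}Z$, and return to step 1.

**Connection to Robust Control.** The worst expectation of $f$ over an $L_1$ ball of radius $\alpha$ around $q$ is $\mathcal E_qf+\delta\inf f$. The last term is common to all states and actions. Algorithm 1 therefore makes the same choices as robust $H$-step lookahead.

## 5 Theoretical Analysis

We work under the hypotheses of Yin et al., with the span of $V$ made explicit.

**Definition 1.** For $\epsilon,D\ge0$ and $\alpha\in[0,2]$, the class $\mathcal C(\epsilon,\alpha,D)$ consists of all instances with
$$TV\ge V,\qquad \|V^*-V\|_\infty\le\epsilon,\qquad \sup_{s,a}\|\hat p_{s,a}-p_{s,a}\|_1\le\alpha,\qquad \operatorname{sp}V\le D.$$

The first condition is improvability. Our formulas are continuous in $\epsilon$ and $\alpha$, so strict error bounds give the same suprema. The formulas use $g_{-1}=0$ and, for $k\ge0$,
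$$h_k=\sum_{n=0}^{k-1}\gamma^n,\qquad g_k=1+\frac{\gamma\alpha}2h_k,\qquad \phi_k(\theta)=1-(1-\gamma)\sum_{n=0}^{k-1}\gamma^n(1-\theta)^n.$$
Note that $h_k\le\min\{k,\frac1{1-\gamma}\}$. The sequence $\phi_k(\theta)$ starts at 1, is nonincreasing, and satisfies
$$\phi_{k+1}(\theta)=\gamma(1-\theta)\phi_k(\theta)+\gamma\theta,\qquad \gamma^k\le\phi_k(\theta)\le\gamma^k+\gamma\theta h_k.\tag{2}$$

**Pedagogical Example.** Consider a grasp that slips with probability $\delta$ per step, at a cost $D$ in value, and a model that never predicts a slip. After $k$ backups the model overvalues the grasp by $\gamma\delta Dh_k$. Now suppose that a useless action leaves the real state unchanged, while the model says that it achieves the grasp with probability $\delta$. The two errors multiply and add about $\delta^2Dh_{H-1}$ to the score of that action. Since the real state never changes, the planner can repeat this mistake forever.

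**Key Insight.** Errors predicted along the path that the system really follows telescope as the agent replans. Accumulated errors are charged again only when they belong to states that the model wrongly expects to reach. That requires a second model error, so the horizon enters at order $\alpha^2$.

**Main Theoretical Result.** For comparison, Yin et al. bound the loss of $\hat\pi_H$ by $O(\frac\gamma{1-\gamma}\alpha H+\gamma^H\epsilon)$ for sufficiently small $H$. The first term hides the range of the predicted return, which their Lemmas 1 and 2 write as $h_{H-1}\Delta r+\gamma^HD$, where $\Delta r$ bounds $\operatorname{sp}r$. The exact value is as follows.

**Theorem 1.** *For every $H\ge1$, the largest loss of a policy (1) over $\mathcal C(\epsilon,\alpha,D)$ is*
$$\boxed{L_H=\epsilon\,\phi_H(\alpha/2)+\frac{\gamma\alpha}{1-\gamma}\Big(Dg_{H-1}+\frac\epsilon2g_{H-2}\Big).}$$
*It is attained with two actions and at most $H+8$ states. If $\epsilon\le D$ and $\alpha(Dg_{H-1}+\frac\epsilon2g_{H-2})\le D$, it is attained with state-dependent rewards.*

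All proofs are in Appendix A. The upper bound also holds for $H=\infty$, that is, for model-optimal policies. Taking $V=V^*$ and $D=\operatorname{sp}V^*$, it becomes
$$\frac{\gamma\alpha D}{(1-\gamma)^2}\Big(1-\gamma+\frac{\gamma\alpha}2\Big).$$
Under the same hypotheses, the bound in terms of $V^*$ in Bozkurt et al. (2024, Theorem 2) gives $\gamma\alpha D/(1-\gamma)^2$.

Because $L_H$ is exact, minimizing it gives the horizon with the best worst-case performance.

**Corollary 1.** *Let $\epsilon>0$ and $0<\alpha<2$, and put*
$$\rho=\frac{\alpha^2(2\gamma D+\epsilon)}{4(1-\gamma)^2\epsilon}.$$
*If $\rho\ge1-\alpha/2$, then $H=1$ minimizes $L_H$. Otherwise the minimum is attained at $H=1$ or at $H=\lceil\ln\rho/\ln(1-\alpha/2)\rceil$.*

**Prescribing the Reward Range.** The next result uses all the parameters of the earlier bound. Its condition on $D$ is natural, since any value function for the reward $r$ has span at most $\Delta r/(1-\gamma)$.

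**Theorem 2.** *Restrict $\mathcal C(\epsilon,\alpha,D)$ to instances with $\operatorname{sp}r\le\Delta r$, where $D\le\Delta r/(1-\gamma)$. Let $H\ge1$.*

*(a) The loss of $\hat\pi_H$ is at most*
$$\gamma^H\epsilon+\frac{\gamma\alpha}{1-\gamma}\big(h_{H-1}\Delta r+\gamma^{H-1}D\big).$$

*(b) If $\epsilon\le D$, the worst-case loss of $\hat\pi_H$ over instances with state-dependent rewards lies between $\Lambda/4$ and $2\Lambda$, where*
$$\Lambda=\gamma^H\epsilon+\frac\gamma{1-\gamma}\min\Big\{\Big(\alpha+\frac{\gamma\alpha^2}2h_{H-1}\Big)D,\ D,\ \Delta r\Big\}.$$

Part (a) removes both the factor $H$ and the restriction to small horizons. Its factor $\gamma^{H-1}$ cannot be replaced by $\gamma^H$, as Theorem 1 shows at $H=1$.

**The Best Possible Planner.** A *depth-$H$ controller* is any rule, possibly randomized, that chooses actions from the following information:

- the spaces, the parameters $\gamma,\epsilon,\alpha,D$, and the whole function $V$;
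- the real trajectory so far;
- the rewards and model transitions at all states that the model can reach within $H-1$ steps of a visited state.

Both planners in Section 4 are of this kind. For $H=\infty$ we reveal all of $r$ and $\hat p$.

**Theorem 3.** *Let $\alpha\le1$ and $1\le H\le\infty$. The infimum over depth-$H$ controllers of the worst-case loss over $\mathcal C(\epsilon,\alpha,D)$ is*
$$\boxed{L_H^\star=\epsilon\,\phi_H(\alpha)+\frac{\gamma\alpha D}{1-\gamma}.}$$
*For finite $H$, Algorithm 1 attains this value. The lower bound holds already for finite instances with state-dependent rewards of range at most $(1-\gamma)(D+\epsilon)+\gamma\alpha D$.*

The sequence $L_H^\star$ is nonincreasing, so a deeper trimmed search never weakens the guarantee. Moreover,
$$L_1=L_1^\star,\qquad L_H-L_H^\star\ge\frac{\gamma^2\alpha^2Dh_{H-1}}{2(1-\gamma)}.\tag{3}$$
Thus, when $\alpha D>0$, ordinary SGFT is minimax optimal for its depth exactly when $H=1$.

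**Values That Are Not Improvable.** A standard shift extends the results to any bounded $V$. With $\eta=\sup(V-TV)$, the function $V-\eta/(1-\gamma)$ is improvable and produces the same two policies. The upper bounds in Theorems 1, 2(a) and 3 therefore hold with $\epsilon=\sup(V^*-V)+\eta/(1-\gamma)$.

## 6 Limitations and Future Work

We have determined what model error costs SGFT in the worst case and how much of that cost is avoidable. The analysis assumes exact closed-loop planning and a uniform $L_1$ error bound, and Algorithm 1 must be given that bound. The minimax lower bound uses many actions, so a controller that learns online may do better when there are few. With a prescribed reward range, we determine the loss of SGFT only up to a constant factor. We report no experiments, and it remains to be tested whether trimming helps on typical robotic tasks.

## Appendix A: Proofs

**Notation Recap.** Put $\delta=\alpha/2$, $\kappa=\gamma\delta$ and $\beta=\gamma(1-\delta)$, so that $\beta+\kappa=\gamma$. Subtracting $\inf V$ from $V$ and $(1-\gamma)\inf V$ from $r$ changes neither of our two policies and no loss. Improvability gives $V\le T^kV\to V^*$. We may therefore assume
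$$0\le V\le D,\qquad V\le V^*\le V+\epsilon\le D+\epsilon.$$

Let $B_k=\kappa Dh_k$ and $F_k=\epsilon\phi_k(\delta)$, so that
$$B_{k+1}=\gamma B_k+\kappa D,\qquad F_{k+1}=\beta F_k+\kappa\epsilon.$$
Define also $U_0=0$, $M_0=D$ and
$$U_{k+1}=\beta U_k+\kappa M_k,\qquad M_{k+1}=D+\epsilon+U_{k+1}.$$
Induction gives $U_k=\kappa Dh_k+\kappa\epsilon h_{k-1}$ for $k\ge1$. Hence $M_k=Dg_k+\epsilon g_{k-1}$ for all $k\ge0$. Since $D+B_k=Dg_k$, we can write
$$L_H=F_H+\frac R{1-\gamma},\qquad\text{where}\quad R=\kappa(D+B_{H-1}+M_{H-1})\ge2\kappa D.$$

The first lemma compares integrals by separating out the mass that two measures share.

**Lemma 1.** *Let $p,q$ be probability measures with $\|p-q\|_1\le\alpha$, and let $f,f'$ be bounded. Then*
$$pf-qf'\le(1-\delta)\sup(f-f')+\delta(\sup f-\inf f').\tag{4}$$
*If also $\alpha\le1$ and $f'\ge\ell$ for a constant $\ell$, then*
$$\mathcal E_qf'+\delta\ell\le pf',\tag{5}$$
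$$pf-(\mathcal E_qf'+\delta\ell)\le(1-\alpha)\sup(f-f')+\alpha(\sup f-\ell).\tag{6}$$

*Proof.* The measure $p\wedge q$ has mass at least $1-\delta$. Scale it to a measure $\nu$ of mass exactly $1-\delta$. Then (4) follows from
$$pf-qf'=\nu(f-f')+(p-\nu)f-(q-\nu)f'.$$
Also $\mathcal E_qf'\le\nu f'$ and $(p-\nu)f'\ge\delta\ell$, which gives (5).

For (6), let $0\le\mu\le q$ have mass $1-\delta$. The measure $(\mu-p)^+\le(q-p)^+$ has mass at most $\delta$, so $\mu\wedge p$ has mass at least $1-\alpha$. Scale it to a measure $\nu'$ of mass $1-\alpha$. Then
$$pf-\mu f'=\nu'(f-f')+(p-\nu')f-(\mu-\nu')f'\le(1-\alpha)\sup(f-f')+\alpha\sup f-\delta\ell.$$
Subtract $\delta\ell$ and take the supremum over $\mu$. ∎

The next lemma controls the model's value iterates from both sides.

**Lemma 2.** *For all $k\ge0$:*

*(i) $W_{k+1}+B_{k+1}\ge W_k+B_k\ge V\ge0$.*

*(ii) $V^*-W_k\le B_k+F_k$.*

*(iii) $W_k-V^*\le U_k$ and $W_k\le M_k$.*

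*Proof.* By (4) and improvability, $W_1\ge TV-\kappa D\ge W_0-\kappa D$. Applying $\hat T^k$ gives $W_{k+1}\ge W_k-\gamma^k\kappa D$. Since $B_{k+1}-B_k=\gamma^k\kappa D$, this proves (i).

Claims (ii) and (iii) hold at $k=0$, and we proceed by induction. If $a$ is optimal at $s$ in the real system, (4) and (i) give
$$V^*(s)-W_{k+1}(s)\le\gamma(p_{s,a}V^*-\hat p_{s,a}W_k)\le\beta(B_k+F_k)+\kappa(D+\epsilon+B_k)=B_{k+1}+F_{k+1}.$$
If instead $a$ attains the maximum defining $W_{k+1}(s)$, then (4) and $V^*\ge0$ give
$$W_{k+1}(s)-V^*(s)\le\gamma(\hat p_{s,a}W_k-p_{s,a}V^*)\le\beta U_k+\kappa M_k=U_{k+1}.$$
Finally, $W_{k+1}\le D+\epsilon+U_{k+1}=M_{k+1}$. ∎

We now compare the planned return with the real one.

**Lemma 3.** *The policy $\pi=\hat\pi_H$ satisfies $W_H+B_H-V^\pi\le R/(1-\gamma)$.*

*Proof.* Let $Y=\sup(W_H+B_H-V^\pi)$, which is finite. Lemma 2(i) gives $W_{H-1}-V^\pi\le Y-B_{H-1}$ and $V^\pi\ge-Y$. For $a=\pi(s)$, inequality (4) yields
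$$W_H(s)-V^\pi(s)=\gamma(\hat p_{s,a}W_{H-1}-p_{s,a}V^\pi)\le\beta(Y-B_{H-1})+\kappa(M_{H-1}+Y).$$
Add $B_H=\gamma B_{H-1}+\kappa D$ and take the supremum over $s$. This gives $Y\le\gamma Y+R$. ∎

A single instance shows that these estimates lose nothing when combined.

**Lemma 4.** *There is an instance in $\mathcal C(\epsilon,\alpha,D)$, with two actions and at most $H+8$ states, on which a policy (1) loses $L_H$ at some state. If $\epsilon\le D$ and $R\le\gamma D$, its rewards can be chosen state-dependent.*

*Proof.* Fix any $c,d,v\in[0,D]$. Write $\langle s,s'\rangle$ for the law with mass $1-\delta$ on $s$ and mass $\delta$ on $s'$, and put $x_0=t$. The actions are called *good* and *bad*. They coincide at states with a single row.

| State, action | $V$ | $J$ | Real transition | Model transition | Reward |
|---|---|---|---|---|---|
| $o$ | $0$ | $0$ | $o$ | $o$ | $0$ |
| $t$ | $D$ | $D$ | $t$ | $t$ | $(1-\gamma)D$ |
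| $t^+$ | $D$ | $D+\epsilon$ | $t^+$ | $t^+$ | $(1-\gamma)(D+\epsilon)$ |
| $x_k$, $1\le k<H$ | $D$ | $D+\epsilon$ | $\langle x_{k-1},o\rangle$ | $x_{k-1}$ | $D+\epsilon-\beta J(x_{k-1})$ |
| $y_u$, $u\in\{0,c\}$ | $u$ | $u$ | $\langle y_u,t\rangle$ | $\langle y_u,y_0\rangle$ | $(1-\beta)u-\kappa D$ |
| $w$ | $d$ | $d+\epsilon$ | $\langle w,t^+\rangle$ | $\langle w,y_0\rangle$ | $(1-\beta)d-\kappa D+(1-\gamma)\epsilon$ |
| $z_u$, $u\in\{0,v\}$, good | $u$ | $u$ | $\langle y_c,t\rangle$ | $\langle y_c,y_0\rangle$ | $u-\beta c-\kappa D$ |
| $z_u$, bad | $u$ | $u$ | $z_0$ | $\langle z_0,x_{H-1}\rangle$ | $u-R$ |
| $s_0$, good | $0$ | $\gamma\epsilon$ | $\langle w,t^+\rangle$ | $\langle w,y_0\rangle$ | $-\beta d-\kappa D$ |
| $s_0$, bad | $0$ | $\gamma\epsilon$ | $\langle z_v,z_0\rangle$ | $\langle z_v,x_{H-1}\rangle$ | $\gamma\epsilon-F_H-\beta v-R$ |

*Membership in the class.* The two transitions in each row differ by at most $2\delta$ in $L_1$, and $0\le V\le D$. Substitution gives $r+\gamma pJ=J$ for the good action and $r+\gamma pJ\le J$ for the bad action. Hence $J=V^*$, and $0\le V^*-V\le\epsilon$.

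For the good action,
$$r+\gamma pV-V=(J-V)-\gamma p(J-V).$$
This is nonnegative wherever $J-V\ge\gamma\epsilon$. The remaining states are $o,t,y_u,z_u$. There the expression vanishes, because $J=V$ at these states and at their real successors. Thus $V$ is improvable.

*Model values.* The recursions for $B_k,F_k,U_k,M_k$ give, by induction,
$$W_k(y_u)=u-B_k,\qquad W_k(w)=d+\epsilon-B_k-F_k,\qquad W_k(x_k)=J(x_k)+U_k=M_k,$$
where the last identity is for $k<H$. Lemma 2(i) also gives $W_{H-1}(z_u)\ge u-B_{H-1}$.

*The policy.* In (1), the good action scores $u-B_H$ at $z_u$ and $\gamma\epsilon-F_H-B_H$ at $s_0$. The bad action scores at least as much at each of these states, because
$$-R-\beta B_{H-1}+\kappa M_{H-1}=-B_H.$$
The policy $\pi$ that always plays the bad action therefore satisfies (1). Its real values are
$$V^\pi(z_u)=u-\frac R{1-\gamma},\qquad V^\pi(s_0)=\gamma\epsilon-F_H-\frac R{1-\gamma}.$$
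Since $V^*(s_0)=\gamma\epsilon$, it loses $L_H$ at $s_0$.

*State-dependent rewards.* Suppose that $\epsilon\le D$ and $R\le\gamma D$. Since $R\ge\kappa D$, we can choose $c\in[0,D]$ with $\beta c+\kappa D=R$. Put $v_0=\epsilon-F_{H-1}\in[0,\epsilon]$, so that $\beta v_0=\gamma\epsilon-F_H$. For any $\lambda\in[0,D-\max\{c,v_0\}]$, take $d=c+\lambda$ and $v=v_0+\lambda$. The two actions then have equal rewards at every state. ∎

When $\alpha D>0$, ties are inessential in this construction. Replacing $R$ by any $R'\in[\kappa D,R)$ makes the bad action strictly preferred at $z_u$ and $s_0$, with loss $F_H+R'/(1-\gamma)$.

**Proof of Theorem 1.** Adding Lemma 2(ii) at $k=H$ to Lemma 3 gives
$$V^*-V^{\hat\pi_H}\le F_H+\frac R{1-\gamma}=L_H.$$
Lemma 4 attains this value, and $R\le\gamma D$ is the last condition in the theorem.

For the upper bound at $H=\infty$, the iterates $W_k$ converge uniformly to the model's optimal value $W_\infty$. Lemma 2 passes to the limit, and the proof of Lemma 3 applies with every sequence replaced by its limit. ∎

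**Proof of Corollary 1.** We have $F_{H+1}-F_H=-(1-\gamma)\beta^H\epsilon$, and $g_{k+1}-g_k=\kappa\gamma^k$ for $k\ge0$. For $H\ge2$ it follows that
$$L_{H+1}-L_H=(1-\gamma)\gamma^H\epsilon\,\big(\rho-(1-\delta)^H\big).$$
At $H=1$ the left side is at least the right side, because $g_0-g_{-1}=1\ge\kappa/\gamma$. If $\rho\ge1-\delta$, all increments are nonnegative. Otherwise $(L_H)_{H\ge2}$ decreases until the first $H$ with $(1-\delta)^H\le\rho$, and it is nondecreasing afterwards. ∎

**Proof of Theorem 2.** (a) Put $\Sigma=h_{H-1}\Delta r+\gamma^{H-1}D$. Since $\operatorname{sp}W_{k+1}\le\Delta r+\gamma\operatorname{sp}W_k$, we have $\operatorname{sp}W_k\le h_k\Delta r+\gamma^kD$. This bound is nondecreasing in $k$ because $D\le\Delta r/(1-\gamma)$. Thus $D\le\Sigma$, and $\operatorname{sp}W_k\le\Sigma$ for $k<H$.

By (4), $W_{k+1}\ge TW_k-\kappa\Sigma$ for $k<H$. Therefore
$$V^*-W_H\le\gamma^H\epsilon+\kappa\Sigma h_H.$$
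For $\pi=\hat\pi_H$, inequality (4) and Lemma 2(i) give
$$W_H\le T^\pi W_{H-1}+\kappa\Sigma\le T^\pi W_H+\kappa\gamma^HD+\kappa\Sigma.$$
Iterating $T^\pi$ yields $W_H-V^\pi\le\kappa\Sigma(1+\gamma^H)/(1-\gamma)$. The two bounds sum to $\gamma^H\epsilon+2\kappa\Sigma/(1-\gamma)$.

(b) Let $m=\min\{\alpha Dg_{H-1},D,\Delta r\}$, so that $\Lambda=\gamma^H\epsilon+\gamma m/(1-\gamma)$. Theorem 1, (2) and $\epsilon\le D$ bound the loss by
$$\gamma^H\epsilon+\frac{2\gamma\alpha Dg_{H-1}}{1-\gamma}.$$
With state-dependent rewards, every policy satisfies $V^*-T^\pi V^*\le\gamma\operatorname{sp}V^*\le2\gamma D$, so it loses at most $2\gamma D/(1-\gamma)$. It also loses at most $\gamma\Delta r/(1-\gamma)$, since its first reward is fixed. Together these bounds give at most $2\Lambda$.

For the lower bound we use two instances. In the first, the model is exact. A start state with $V=r=0$ offers a choice between two absorbing states. One has $V=0$ and $r=(1-\gamma)\epsilon$. The other has $V=(1-\gamma^{H-1})\epsilon$ and $r=(1-\gamma)V$. This instance is admissible. The function $W_{H-1}$ agrees on the two absorbing states, and choosing the second loses $\gamma^H\epsilon$.

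For the second instance, apply Lemma 4 with parameters $(0,\alpha',D/2)$ and $\lambda=0$. The associated quantity $R'$ is continuous in $\alpha'$, vanishes at $0$, and is at least $\gamma m/2$ at $\alpha'=\alpha$. Choose $\alpha'\le\alpha$ with $R'=\gamma m/3$. Then $R'\le\gamma D/2$, so the rewards can be taken state-dependent.

Since $R'\ge\gamma\alpha'D/2$, the table shows that these rewards lie in $[-R',\,(1-\gamma)D/2+R'/2]$. This interval has length at most $\Delta r$. The instance is therefore admissible, and its loss is $\gamma m/(3(1-\gamma))$. The larger of the two losses is at least $\Lambda/4$. ∎

Two further lemmas give the upper and lower bounds in Theorem 3.

**Lemma 5.** *For $\alpha\le1$ and finite $H$, the loss of $\tilde\pi_H$ on $\mathcal C(\epsilon,\alpha,D)$ is at most $L_H^\star$.*

*Proof.* Let $C_k=\gamma\alpha Dh_k$ and $e_k=C_{k+1}-C_k=\gamma^{k+1}\alpha D$. Define
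$$X_0=V,\qquad X_{k+1}=\tilde TX_k-\kappa C_k.$$
The operator $\tilde T$ is monotone and satisfies $\tilde T(f-e)=\tilde Tf-\beta e$ for constants $e$. Hence $X_k-\tilde T^kV$ is constant, and $\pi=\tilde\pi_H$ attains the maximum in $\tilde TX_{H-1}$.

Improvability and (6), with $f=f'=V$ and $\ell=0$, give $X_1\ge X_0-e_0$. If $X_{k+1}\ge X_k-e_k$, then
$$X_{k+2}\ge X_{k+1}-\beta e_k-\kappa e_k=X_{k+1}-e_{k+1}.$$
So $X_{k+1}\ge X_k-e_k$ for all $k$, and summing gives $X_k\ge-C_k$.

Next we claim that $V^*-X_k\le C_k+\epsilon\phi_k(\alpha)$. This holds at $k=0$. For the inductive step, apply (6) at a real optimal action, with $f=V^*$, $f'=X_k$ and $\ell=-C_k$:
$$V^*-X_{k+1}\le\gamma(1-\alpha)\big(C_k+\epsilon\phi_k(\alpha)\big)+\gamma\alpha(D+\epsilon+C_k)=C_{k+1}+\epsilon\phi_{k+1}(\alpha).$$

Finally, (5) gives $X_H\le T^\pi X_{H-1}\le T^\pi X_H+e_H$. Hence $X_H-V^\pi\le e_H/(1-\gamma)$. Add the claim at $k=H$ and use $C_H+e_H/(1-\gamma)=\gamma\alpha D/(1-\gamma)$. ∎

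**Lemma 6.** *For $\alpha\le1$ and $1\le H\le\infty$, every depth-$H$ controller has worst-case loss at least $L_H^\star$.*

*Proof.* First let $H$ be finite. Take actions $1,\dots,K$ and states $s_0,o,t$ and $\xi_{i,k}$, for $1\le i\le K$ and $1\le k\le H$. Set $V(o)=0$ and $V=D$ elsewhere. The state $t$ is absorbing in both the model and the real system. At the other states define the successors
$$\sigma(s_0,a)=\xi_{a,1},\qquad \sigma(\xi_{i,k},a)=\xi_{i,\min\{k+1,H\}},\qquad \sigma(o,a)=o.$$
The model puts mass $1-\alpha$ on $\sigma(s,a)$ and adds mass $\delta$ on each of $o$ and $t$.

We define one instance for each $j\in\{1,\dots,K\}$. Its real transition also puts mass $1-\alpha$ on $\sigma(s,a)$. The remaining mass $\alpha$ goes to $t$ if $a=j$, and to $o$ otherwise. The model error is thus at most $\alpha$. The rewards are
$$r(o)=-\gamma\alpha D,\qquad r(t)=r(\xi_{j,H})=(1-\gamma)(D+\epsilon),\qquad r=(1-\gamma)D\ \text{ elsewhere}.$$

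The expected shaped reward $\bar r=r+\gamma pV-V$ is
$$\bar r(s,a)=(1-\gamma)\epsilon\,\mathbf 1[s\in\{t,\xi_{j,H}\}]-\gamma\alpha D\,\mathbf 1[s\ne t,\ a\ne j].$$
By telescoping, the value of any controller is $V$ plus the expected discounted sum of $\bar r$. Since $\bar r(s,j)\ge0$ and $\bar r\le(1-\gamma)\epsilon$, each instance belongs to $\mathcal C(\epsilon,\alpha,D)$.

Consider always playing $j$ from $s_0$. At time $n<H$ the state lies in $\{t,\xi_{j,H}\}$ with probability $1-(1-\alpha)^n$, and from time $H$ onward it lies there surely. Therefore
$$V^*(s_0)\ge V(s_0)+\epsilon\phi_H(\alpha).\tag{7}$$

Now fix a controller $\pi$ started at $s_0$, and let $\tau_j$ be the first time it plays $j$. Introduce a reference system with the same model and the same $V$. In it, every action sends the remaining mass $\alpha$ to $o$, and every $\xi_{i,H}$ has reward $(1-\gamma)D$. The reference system need not belong to the class.

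Until $j$ is played, the real transitions of instance $j$ agree with those of the reference system. During this period the trajectory stays in $\{s_0,o\}\cup\{\xi_{i,k}:i\ne j\}$. The model cannot reach $\xi_{j,H}$ from these states within $H-1$ steps, so the controller's information agrees as well. Thus $\tau_j$ has the same law in both systems.

On a reference trajectory the finite times $\tau_j$ are distinct, so $\sum_j\gamma^{\tau_j}\le1/(1-\gamma)$. Some $j$ therefore has $\mathbb E\gamma^{\tau_j}\le1/(K(1-\gamma))$. In that instance $\bar r=-\gamma\alpha D$ before $\tau_j$, and $\bar r\le(1-\gamma)\epsilon$ afterwards. Hence
$$V^\pi(s_0)\le V(s_0)-\frac{\gamma\alpha D}{1-\gamma}+\frac1{K(1-\gamma)}\Big(\epsilon+\frac{\gamma\alpha D}{1-\gamma}\Big).$$
Subtract this from (7) and let $K\to\infty$.

For $H=\infty$, keep only the states $o$ and $t$, and start at $o$. All instances now share $r$, $\hat p$ and $V$. Always playing $j$ earns $V(o)+\epsilon\phi_\infty(\alpha)$, and the argument for $\tau_j$ is unchanged. ∎

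**Proof of Theorem 3.** For finite $H$, combine Lemmas 5 and 6. For $H=\infty$, combine Lemma 6 with Lemma 5 at arbitrarily large finite horizons. The stated reward range is that of the instances in Lemma 6. ∎

**Proof of (3).** Since $\phi_1(\theta)=\gamma$, we have $L_1=L_1^\star$. For $H\ge2$,
$$\phi_H(\alpha)-\phi_H(\delta)\le(1-\gamma)\delta\sum_{n\ge0}n\gamma^n=\frac\kappa{1-\gamma}\le\frac{\kappa g_{H-2}}{1-\gamma}.$$
So the coefficient of $\epsilon$ in $L_H-L_H^\star$ is nonnegative. The term in $D$ equals the bound in (3). ∎

**The Hard Instances Come from Simulators.** Definition 1 does not require $V$ to be the value function of a simulator with reward $r$. Our state-dependent examples in Lemmas 4 and 6 can be made to meet this extra requirement whenever $\epsilon\le\beta D$.

In Lemma 4, take the largest allowed $\lambda$, so that $d\ge D-\epsilon$. Inspection of the rewards then shows that $r\le V$ at every state of both constructions. Improvability gives $V-r\le\gamma D$. Hence $(V(s)-r(s))/\gamma\in[0,D]$ is the mean of $V$ under some mixture of $o$ and $t$. Taking that mixture as $p_{sim}(\cdot\mid s,a)$ for every $a$ makes $V$ the optimal value function of the simulator.
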